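\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Ac}{\mathring{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
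\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title[Polynomial Ranks for Gapped Chain Molecules]{Polynomial Tensor Train Ranks and a R\'enyi Area Law for the Electronic Schr\"odinger Equation of Gapped Chain Molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Low-Rank Approximation, Electronic Schr\"odinger Equation, Tensor Trains, R\'enyi Entropy, Area Laws}

\begin{document}

\begin{abstract}
We consider the electronic Schr\"odinger operator in $\R^3$ with the full Coulomb interaction. We assume that the nuclei lie in a tube, with bounded charge per unit length, and that the ground state is simple with a spectral gap. We show that across any plane perpendicular to the tube the best rank-$r$ approximation of the ground state in Fock space has error at most $Cr^{-s}$. The exponent $s>0$ is universal, and $C$ depends only on the tube radius, the charge bound and the gap. This gives an area law for R\'enyi entropies of orders slightly below one and above. It also shows that the ground state is within $\eps$, in $H^1$ and in total energy, of a Tensor Train whose size is polynomial in the number of nuclei and in $1/\eps$.

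No discretization, confinement or neutrality is assumed. The gap is a hypothesis, the exponent we obtain is very small, and we do not give an algorithm that finds the approximation.
\end{abstract}

\maketitle

\section{Introduction}
How many parameters does it take to write down the electronic ground state of a long molecule? An expansion in Slater determinants grows exponentially with the length. The density matrix renormalization group of quantum chemistry (see \cite{WM}) instead stores the coefficients as a Matrix Product State, or Tensor Train (TT), and works particularly well for chain-like molecules. Is there a theorem behind this, for the Schr\"odinger equation itself?

In \cite{Ali} Ali proposed to treat such questions for PDEs through entanglement area laws. He calls a state \emph{approximable} if its TT ranks at fixed accuracy grow polynomially with the size of the system. For unbounded Hamiltonians with bounded nearest neighbor interactions he obtained a conditional area law. He singled out the electronic Schr\"odinger equation as a case beyond his method: the interaction is singular, it is not local, and there is no lattice.

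The available theory concerns lattices. The area law for gapped spin chains was proved in \cite{Hastings} and sharpened in \cite{AKLV}; see \cite{KU,GMSU} for rank bounds for discrete linear systems and \cite{DDGS} for PDEs without interactions. In \cite{KS} the authors allowed bounded interactions decaying faster than the inverse square of the distance. Their quasi-polynomial ranks were made polynomial in \cite{SIE}. Infinite dimensional sites were treated in \cite{ATBSW} and, for interacting bosons with the same decay condition and quasi-polynomial ranks, in \cite{KK}. The area law for two dimensional spin systems was proved in \cite{OAI}. For electrons in the continuum there are regularity results (see \cite{Yser}) and convergence results for TT representations (see \cite{FGL}), but these do not bound ranks polynomially in the number of electrons.

In this work we prove approximability for the exact Coulomb Hamiltonian. We assume that the nuclei lie in a tube with bounded charge per unit length, and that the ground state is simple and gapped (Assumption \ref{ass}). The main results are a rank-$r$ error bound $Cr^{-s}$ at every transversal cut, with $C$ independent of the size of the molecule and $s$ universal (Theorem \ref{thm:area}), and a TT approximation of polynomial size in an explicit orbital basis (Theorem \ref{thm:tt}). The degree of the polynomial does not depend on the gap.

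The algebraic rate is the essential point. A bound on the von Neumann entropy does not imply approximability (see \cite{SWVC}), and in higher dimensions it can hold for gapped ground states while the R\'enyi area law fails (see \cite{Kuw}). One has to control components of very small weight. In such components charge can be displaced over long distances, and then the Coulomb force couples the two halves of the molecule strongly.

We start from a device in \cite[Section 3]{OAI}: one optimizes a product of positive operators on nested regions and estimates the energy of the filtered ground state. Lemma \ref{lem:opt}(a) for positive exponents and the single-cut cases of Lemma \ref{lem:cost}(a),(c) adapt arguments from there. The gain from using many cuts goes back to \cite{AKLV}. We add three ingredients. The cost of filtering a squared charge is bounded by its variance, however many cuts it crosses. A second optimization, over one-particle weights, forces these variances to be small; this is reminiscent of the use of linear tilts in \cite{Eldan}. Finally, relocating one electron gives local density bounds for all states of low energy. This is a quantum version of an argument of Lieb for classical charges (see \cite{Thoma} and the references there).

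Section \ref{sec:not} fixes notation. Section \ref{sec:filter} studies filters without reference to a Hamiltonian, and Section \ref{sec:dens} contains the density bounds. In Section \ref{sec:main} we combine the two and prove the main results. Section \ref{sec:sum} reviews the argument and its limitations.

\section{Notation}\label{sec:not}
We write $x=(x^1,x^\perp)\in\R\times\R^2$ and $\av{x}=(1+|x|^2)^{1/2}$. Let $\hh=L^2(\R^3,\C^2)$ and let $\F(\hh)$ be the fermionic Fock space, with creation operators $c^*(g)$. A \emph{state} is a unit vector in $\bigwedge^N\hh$. For a state $\phi$ we write $\av{X}_\phi=\av{\phi,X\phi}$ and $\Var_\phi X=\av{X^2}_\phi-\av{X}_\phi^2$. Inequalities between many-body operators are meant as forms on $\bigwedge^N\hh$. The second quantization of a one-particle operator $b$ is $\dG(b)$. Thus $\dG(f)=\sum_if(x_i)$ for a function $f$, and $N_B=\dG(1_B)$ counts the electrons in $B$.

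If $\hh=\hh_0\oplus\dots\oplus\hh_m$, the wedge product identifies $\F(\hh)$ with $\F(\hh_0)\otimes\dots\otimes\F(\hh_m)$. We call the factors \emph{sites}. For a unit vector $g\in\hh_j$, the operator $c^*(g)$ is a tensor product of contractions. An operator or form is \emph{Laplace-like} if it is a sum of single-site terms that conserve the particle number.

\begin{definition}[Cuts]
A \emph{cut} is an orthogonal projection $P$ on $\hh$. We write $\rank_P$ for the Schmidt rank in $\F(P\hh)\otimes\F((1-P)\hh)$. The cut is \emph{transversal of width $\kappa$} if, for some $y\in\R$,
\[
1_{\{x^1<y-\kappa\}}\le P\le 1_{\{x^1<y+\kappa\}}.
\]
\end{definition}

If $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of a state for a cut, its R\'enyi entropy is $S^\alpha=(1-\alpha)^{-1}\log\sum_k\sigma_k^{2\alpha}$. It is non-increasing in $\alpha$, and $S^1$ denotes the von Neumann entropy.

We use the following standard facts.
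\begin{enumerate}
\item[(F1)] (Heinz). If $0\le S\le T$, then $S^\sigma\le T^\sigma$ for $0\le\sigma\le1$. If $S$ is symmetric, $T\ge0$ and $\|Sv\|\le\|Tv\|$ on the domain of $T$, then $\pm S\le T$.
\item[(F2)] On $L^2(\R^2)$, $|x|^{-\sigma}\le C_\sigma(-\Delta)^{\sigma/2}$ for $0<\sigma<2$ (see \cite{Herbst}).
\item[(F3)] In $L^p$ with $p\ge2$, $\|v+f\|^2+\|v-f\|^2\le2\|v\|^2+2(p-1)\|f\|^2$ (see \cite{BCL}).
\item[(F4)] (Three lines). If $\Phi$ is entire on $\C^m$, with values in a Banach space, and bounded whenever $\re\bz$ is bounded, then $\log\sup_{\re\bz=\mathbf{x}}\|\Phi(\bz)\|$ is convex in $\mathbf{x}$.
\item[(F5)] If a tensor of order $d$ is within $\eps$ of rank $r$ for each of its $d-1$ TT cuts, successive SVDs give a TT of ranks at most $r$ within $\sqrt d\,\eps$ (see \cite{Osel}).
\end{enumerate}

\section{Nested Filters}\label{sec:filter}
Fix sites $0,\dots,m$ and a number $\tau>0$. For $1\le j\le m$, cut $j$ separates the sites $0,\dots,j-1$ from the rest. A tuple $W=(W_1,\dots,W_m)$ is \emph{admissible} if $W_j$ acts on the sites left of cut $j$, conserves the particle number, and satisfies $W_j\ge1$ and $\tr[W_j-1]\le e^\tau$. Put
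\[
K_W(\bz)=W_m^{z_m}\cdots W_1^{z_1},\qquad \bz\in\C^m.
\]
A scalar argument $z$ stands for $(z,\dots,z)$.

\subsection{Optimal Filters}
Every state $\phi$ has its own admissible tuple. Let $\rho_j$ be its reduced density operator left of cut $j$ and set $W_j=\max\{1,\rho_j/b_j\}$, where $b_j>0$ is determined by $\tr[W_j-1]=e^\tau$. These operators depend continuously on $\phi$. We have $\rho_jW_j^{-1}\le b_j$, with equality where $W_j>1$. Hence, if $W'\ge1$ and $\tr[W'-1]\le e^\tau$,
\begin{equation}\label{eq:kkt}
\tr[W'\rho_jW_j^{-1}]\le\tr[\rho_jW_j^{-1}]+e^\tau b_j=\tr[W_j\rho_jW_j^{-1}]=1.
\end{equation}
With this tuple we define
\[
\phi_\bz=K_W(\bz)^{-1}\phi=W_1^{-z_1}\cdots W_m^{-z_m}\phi .
\]
Let $\tilde W_j$ be the same function of the reduced density operator right of cut $j$. Then $W_j^z\phi=\tilde W_j^z\phi$. Using this for $j=m,m-1,\dots$ we get, for $0\le i\le k\le m$,
\begin{equation}\label{eq:mirror}
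\phi_\bz=\big(W_1^{-z_1}\cdots W_i^{-z_i}\big)\big(\tilde W_m^{-z_m}\cdots\tilde W_{k+1}^{-z_{k+1}}\big)\,W_{i+1}^{-z_{i+1}}\cdots W_k^{-z_k}\phi .
\end{equation}
Both brackets act trivially on the sites $i,\dots,k$. Taking $i=k$ shows that for every closed single-site operator $B$
\begin{equation}\label{eq:dom}
e^{-(\tau+1)\sum_j|\re z_j|}\|B\phi\|\le\|B\phi_\bz\|\le e^{(\tau+1)\sum_j|\re z_j|}\|B\phi\| .
\end{equation}
Moreover, if $\re\bz=xe_j$ is a multiple of a coordinate vector, then
\begin{equation}\label{eq:vertex}
\phi_\bz=(U\otimes U')\,W_j^{-x}\phi,
\end{equation}
where $U,U'$ are unitaries on the two sides of cut $j$ that depend only on $\operatorname{Im}\bz$.

For $\beta\ge0$ put
\[
\|u\|_\beta=\inf\{\|K_W(-\beta)u\|:\ W\text{ admissible}\}.
\]
This quantity is small only if $u$ is close to a sum of vectors of low rank. We will not need it to be a norm.

\begin{lemma}\label{lem:opt}
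Let $u\in\bigwedge^N\hh$, $u\ne0$.
\begin{enumerate}
\item[(a)] For every real $\beta\ne0$ there are a state $\phi$ and $\Nn>0$ with $u=\Nn\phi_\beta$. If $\beta>0$ and a state $\xi$ that is a product over the sites is given, we can achieve $\Nn\ge e^{m\beta\tau}|\av{\xi,u}|$.
\item[(b)] For every state $\phi$ and $0\le\beta\le1/(2m)$ we have $|\av{\phi_\beta,u}|\le\|u\|_\beta$. Equality holds if $u$ is a multiple of $\phi_{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that $u$ and $\xi$ lie in a tensor product of finite dimensional subspaces of the sites, each spanned by vectors of definite particle number. Among admissible tuples on these subspaces, maximize $\Nn=\|K_W(\beta)u\|$ if $\beta>0$ and minimize it if $\beta<0$. Put $\phi=K_W(\beta)u/\Nn$ and $k_j=W_j^\beta$.

We show $[k_j,\rho_j]=0$ by downward induction. A variation $\dot k_j$ changes $\log\Nn$ at the rate
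\begin{equation}\label{eq:var}
\re\av{k_m\cdots k_{j+1}\,\dot k_jk_j^{-1}\,k_{j+1}^{-1}\cdots k_m^{-1}}_\phi=\re\tr[\rho_j\dot k_jk_j^{-1}].
\end{equation}
Here the conjugations were removed from the outside, using $\tr[\rho_ik_iBk_i^{-1}]=\tr[\rho_iB]$ for $i>j$. Take $\dot k_j=[B,k_j]$ with $B$ skew-adjoint and number conserving. Stationarity gives $\re\tr[k_j^{-1}\rho_jk_jB]=0$. So $k_j^{-1}\rho_jk_j$ is self-adjoint, that is, $[k_j^2,\rho_j]=0$.

Let $\pi_p$ and $w_p$ be the eigenvalues of $\rho_j$ and $W_j$ in a joint eigenbasis. For both signs of $\beta$, \eqref{eq:var} gives $\sum_p\pi_p\dot w_p/w_p\le0$ for all feasible variations. Thus the trace constraint is active, and $\pi_p/w_p$ is maximal wherever $w_p>1$. This says that $W$ is the tuple of $\phi$. The lower bound on $\Nn$ follows by comparing with $W_j=1+e^\tau Q_j$, where $Q_j$ projects onto the left factor of $\xi$.

In general, approximate $u$ by such vectors $u_n=\Nn_n(\phi_n)_\beta$. The $\Nn_n$ are bounded above and below. By \eqref{eq:dom}, $\|(1-Q)\phi_n\|\le C\|(1-Q)u_n\|$ for every finite rank projection $Q$ on a site. Hence $(\phi_n)$ is precompact, and we pass to a limit.

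(b) Let $W'$ be admissible and $\Phi(\bz)=K_{W'}(\bz)\phi_\bz$. If $\re\bz=0$, then $\|\Phi\|=1$. If $\re\bz=e_j/2$, then \eqref{eq:vertex} gives $\|\Phi\|^2=\tr[W''\rho_jW_j^{-1}]$ with $W''$ unitarily equivalent to $W_j'$. This is at most $1$ by \eqref{eq:kkt}. So $\|\Phi(\beta)\|\le1$ by (F4), and the inequality follows from $\av{\phi_\beta,u}=\av{\Phi(\beta),K_{W'}(-\beta)u}$. For equality, note that $\av{\phi_\beta,\phi_{-\beta}}=1=\|K_W(-\beta)\phi_{-\beta}\|$.
\end{proof}

\subsection{Energy Cost}
Suppose that $\phi$ lies in the form domain of a sum of non-negative single-site operators. By \eqref{eq:dom}, $\bz\mapsto\phi_\bz$ is then entire with values in this domain, and bounded when $\re\bz$ is bounded. Each form $X$ below is bounded by the single-site operators on the sites where it acts. Put
\[
F_X(\bz)=\av{\phi_{-\bar\bz},X\phi_\bz},\qquad \delta_\beta(X)=|\re F_X(\beta)-\av{X}_\phi|.
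\]
For symmetric $X$ we have $F_X(-\bar\bz)=\overline{F_X(\bz)}$, so $\re F_X(\beta)$ is even in $\beta\in\R$. If $\phi_{\pm\beta}$ is an eigenvector of $X$, then $\delta_\beta(X)$ is the distance of $\av{X}_\phi$ from the eigenvalue.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] If $X$ is Laplace-like, then $F_X$ is constant.
\end{enumerate}
Now let $X$ be symmetric and act on $k+1$ consecutive sites, and let $k|\beta|\le1/4$.
\begin{enumerate}
\item[(b)] If $X=A^2$, where $A$ is bounded, symmetric and Laplace-like on these sites, then
\[
\delta_\beta(X)\le11(k\beta)^2\Var_\phi A .
\]
\item[(c)] Suppose that $\pm X\le G$ with $G$ Laplace-like and $\av{G}_\phi\le g$. Suppose also that $X=\sum_\nu C_\nu B_\nu$ is a finite sum, where $C_\nu$ is a tensor product of contractions and $B_\nu$ is a normal single-site operator commuting with $C_\nu$. If $\sum_\nu\|B_\nu\phi\|\le Qg$ with $Q\ge2$, then, with an absolute constant $C$,
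\[
\delta_\beta(X)\le C(k\beta\log Q)^2\,Q^{2k|\beta|}\,g .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $\bz$ by $-\bar\bz$ turns each bracket in \eqref{eq:mirror} into its inverse adjoint. Hence $F_X$ depends only on the coordinates of the $k$ cuts inside the support of $X$. This proves (a).

Let $j$ be one of these cuts, $\re\bz=\pm e_j/2$ and $\phi'=\phi_{\mathrm{i}\operatorname{Im}\bz}$. By \eqref{eq:vertex}, for operators $B,B'$ on the two sides of the cut,
\begin{equation}\label{eq:schmidt}
F_{B\otimes B'}(\bz)=\sum_{p,q}\sqrt{\pi_p\pi_q}\,(w_p/w_q)^{\pm1/2}B_{pq}B'_{pq}.
\end{equation}
The matrix elements refer to the Schmidt bases of $\phi'$, and $w_p=\max\{1,\pi_p/b_j\}$. The ratio $w_p/w_q$ lies between $1$ and $\pi_p/\pi_q$.

(b) By (a) we may assume $\av{A}_\phi=0$. Write $A=B\otimes1+1\otimes B'$. In the real part of \eqref{eq:schmidt} we can symmetrize the weight in $p,q$, after which it is at most $(\pi_p+\pi_q)/2$. Therefore
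\[
2|\re F_{B\otimes B'}(\bz)|\le\|B\phi'\|^2+\|B'\phi'\|^2=F_{B^2}(\bz)+F_{B'^2}(\bz),
\]
so $\re F_X(\bz)\ge0$. By (F4), applied to $e^{-F_X}$, we get $\re F_X(z)\ge0$ for scalar $|z|\le1/(2k)$. Carath\'eodory's inequality bounds the $n$-th Taylor coefficient of $F_X$ by $2(2k)^nF_X(0)$. Only even $n\ge2$ contribute to $\delta_\beta(X)$, and we sum the geometric series.

(c) The weight in \eqref{eq:schmidt} is at most $\pi_p+\pi_q$. By Cauchy--Schwarz,
\[
|F_{B\otimes B'}(\bz)|^2\le(\|B\phi'\|^2+\|B^*\phi'\|^2)(\|B'\phi'\|^2+\|B'^*\phi'\|^2).
\]
With \eqref{eq:dom} this gives $|F_{C_\nu B_\nu}(\bz)|\le2\|B_\nu\phi\|$, hence $|F_X(\bz)|\le2Qg$. For $\re\bz=0$ we have $|F_X|\le F_G\le g$. By (F4), $|F_X(z)|\le g(2Q)^{2k|\re z|}$ for $|\re z|\le1/(2k)$. Cauchy's estimate on discs of radius $1/(4k\log2Q)$ bounds $|F_X''|$ on $[-|\beta|,|\beta|]$ by $C(k\log Q)^2Q^{2k|\beta|}g$. Since $\re F_X$ is even, the claim follows.
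\end{proof}

\section{Electron Density Bounds}\label{sec:dens}
We consider $N$ electrons and $M$ nuclei, with charges $Z_\nu>0$ and positions $a_\nu$:
\[
H=\sum_{i=1}^N\big(-\Delta_i-V(x_i)\big)+\sum_{i<j}\frac1{|x_i-x_j|},\qquad V(x)=\sum_{\nu=1}^M\frac{Z_\nu}{|x-a_\nu|}.
\]
The operator acts on $\bigwedge^N\hh$ with form domain $H^1$. The customary factor $1/2$ in the kinetic energy is removed by scaling.

\begin{assumption}\label{ass}
There are constants $\kappa\ge1$ and $\gamma>0$ such that:
\begin{enumerate}
\item (Chain). $|a_\nu^\perp|\le\kappa$ for all $\nu$, and every slab $\{y\le x^1\le y+1\}$ contains a nuclear charge of at most $\kappa$.
\item (Gap). $E=\inf\operatorname{spec}H$ is a simple eigenvalue, with state $\psi$, and the rest of the spectrum lies in $[E+\gamma,\infty)$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force from now on. Constants $C,c>0$ depend only on $\kappa$, $\gamma$ and any indicated parameter, never on $N$ or $M$. We write $\E(u)=\av{u,(H-E)u}$, denote the one-particle density of $\psi$ by $\varrho$, and put $\|X\|_{p}=\av{|X|^p}_\psi^{1/p}$ for self-adjoint $X$.

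For a real, bounded, symmetric Lipschitz function $F$ of the positions, the gap gives
\begin{equation}\label{eq:poinc}
\gamma\Var_\psi F\le\E(F\psi)=\av{|\nabla F|^2}_\psi .
\end{equation}
The next lemma is a standard consequence (compare \cite{AS}).

\begin{lemma}\label{lem:mom}
For $p\ge2$ we have $\|F-\av{F}_\psi\|_p\le Cp\,\||\nabla F|\|_p$. This and \eqref{eq:poinc} extend to functions $F$ whose gradient grows polynomially. If $f\ge0$ and $|\nabla f|^2\le bf$, then
\[
\|\dG(f)\|_p\le2\int f\varrho+Cbp^2 .
\]
\end{lemma}

\begin{proof}
Let $\av{F}_\psi=0$. Apply \eqref{eq:poinc} to $|F|^{p/2}$ and use $\av{|F|^{p/2}}_\psi^2\le\|F\|_2^2\|F\|_p^{p-2}$. With H\"older's inequality,
\[
\|F\|_p^2\le\|F\|_2^2+\frac{p^2}{4\gamma}\||\nabla F|\|_p^2 ,
\]
which gives the first claim. Applied to truncations of $(\sum_i|x_i|^2)^{1/2}$, it shows that $\psi$ is square integrable against every polynomial weight. By \eqref{eq:poinc}, so is $\nabla\psi$. This justifies the extension. The last claim follows from $|\nabla\dG(f)|^2\le b\,\dG(f)$.
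\end{proof}

We now compare a state with trial states in which one electron is moved to a random point of a surrounding shell. By Newton's theorem, distant charges hardly notice this.

\begin{lemma}\label{lem:move}
Let $B\subset\R^3$ be closed, $R\ge1$, and let $B^+$ be the $R$-neighborhood of $B$. Put $\omega=\av{\dist(\cdot,B)/R}^{-2}$ and $Y=y_0+\dG(\omega)$, with a number $y_0\ge1+\int\omega\varrho$. Let $\mathcal{P}$ count the pairs $(i,j)$, including $i=j$, with $x_i,x_j\in B$ and $|x_i-x_j|\le2R$. Let $\chi=0$ if no nucleus is within $21R$ of $B$, and $\chi=1$ otherwise. There is $\eps_0>0$ such that for $0<\eps\le\eps_0$ and every state $\phi\in H^1$
\begin{multline*}
\sum_i\|1_B(x_i)Y^{-1/2}\nabla_i\phi\|^2+\Big\langle\frac{\mathcal{P}}{RY}+\frac{N_B}{Y}\Big\rangle_\phi\\
\le C\E(\phi)+C\Big\langle\frac{N_{B^+}}{Y}\Big(\frac{(Y/\eps)^{2/3}}{R^2}+\frac{\eps Y}{R}+\eps+\chi\log2R\Big)\Big\rangle_\phi .
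\end{multline*}
\end{lemma}

\begin{proof}
\textbf{I}. Let $f=(1-\dist(\cdot,B)/R)_+$. Let $\vartheta^2$ be the dilation by $R$ of a fixed radial probability density with smooth square root, supported in $8\le|y|\le9$. Choose a Lipschitz function $\zeta$, supported in $[-1,1]$, with $\sum_{k\in\Z}\zeta(\cdot-k)^2=1$. Choose a Lipschitz function $0\le\upsilon\le1$ that vanishes on the unit ball and equals $1$ outside the ball of radius $2$. For $y\in\R^3$ and integers $k\ge0$ put $r_k=R(2^{-k}\eps)^{1/3}$ and
\[
F_{i,y,k}=\prod_{j\ne i}\upsilon\Big(\frac{x_j-y}{r_k}\Big),\qquad
G_{i,y,k}=Y^{-1/2}f(x_i)\,\vartheta(y-x_i)\,\zeta(\log_2Y-k)\,F_{i,y,k}.
\]
We drop indices and write $\sum\!\int$ for $\sum_{i,k}\int\dd y$.

If $x_i\in B^+$, at most $CY$ electrons are within $20R$ of $x_i$. Hence, where $f(x_i)\zeta(\log_2Y-k)\ne0$,
\[
b:=\int\vartheta^2(y-x_i)(1-F^2)\dd y\le C\eps,\qquad\int\vartheta^2(y-x_i)|\nabla F|^2\dd y\le Cr_k^{-2}.
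\]
Since $|\nabla Y|\le CY/R$, it follows that
\begin{equation}\label{eq:ims}
\sum\!\int G^2\le2,\qquad\sum\!\int|\nabla G|^2\le C\,\frac{N_{B^+}}{Y}\,\frac{(Y/\eps)^{2/3}}{R^2}.
\end{equation}
Extend the form $\E$ to functions without symmetry. Complete the family $G$ by the symmetric function $\Theta=(3-\sum\!\int G^2)^{1/2}$. The IMS localization formula, $\E(\Theta\phi)\ge0$ and $|\nabla\Theta|^2\le2\sum\!\int|\nabla G|^2$ give
\begin{equation}\label{eq:up}
\sum\!\int\E(G\phi)\le3\E(\phi)+3\Big\langle\sum\!\int|\nabla G|^2\Big\rangle_\phi .
\end{equation}

\textbf{II}. Let $u=G_{i,y,k}\phi$ and freeze the position $x=x_i$ and the spin of electron $i$. What remains is an antisymmetric function $u_x$ of $N-1$ electrons, none of which is in the ball $B(y,r_k)$. Let $g$ be a normalized orbital in this ball, radial about $y$, with $\|\nabla g\|^2\le Cr_k^{-2}$. Then $c^*(g)u_x$ has the same norm as $u_x$, and its energy contains no exchange terms. By the gap,
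\[
\E(c^*(g)u_x)\ge\gamma\big(1-\|c(g)\psi\|^2\big)\|u_x\|^2 .
\]
Put $d_p=|x-p|^{-1}-\int|g(x')|^2|x'-p|^{-1}\dd x'$. Integrating over the frozen variables, we obtain
\begin{equation}\label{eq:low}
\E(u)\ge\|\nabla_iu\|^2+\Big\langle u,\Big[\sum_{j\ne i}d_{x_j}-\sum_\nu Z_\nu d_{a_\nu}-Cr_k^{-2}+\gamma\big(1-\|c(g)\psi\|^2\big)\Big]u\Big\rangle .
\end{equation}

\textbf{III}. We integrate the bracket against $\vartheta^2(y-x)F^2\dd y$, with $\eps_0$ so small that $b\le1/4$. Since $\|c(g)\psi\|^2\le\int_{B(y,r_k)}\varrho$, the integral of $\|c(g)\psi\|^2$ is at most $C(r_k/R)^3y_0\le C\eps$. So the last term contributes at least $\gamma/2$ for small $\eps_0$.

If $|p-x|\ge20R$, Newton's theorem gives $\int\vartheta^2d_p=0$, so $|\int\vartheta^2F^2d_p|\le C\eps R|p-x|^{-2}$. All such electrons together contribute at least $-C\eps Y/R$, and all such nuclei at least $-C\eps$.

For an electron at a point $p$ with $|p-x|<20R$, Newton's theorem gives
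\[
\int\vartheta^2F^2d_p\ge\frac{1-b}{|x-p|}-\min\Big\{\frac1{|x-p|},\frac1{8R}\Big\}.
\]
This is at least $1/(8R)$ if $|p-x|\le2R$, and at least $-C\eps/R$ otherwise.

For the nuclei within $20R$ of $x$ we use $d_{a_\nu}\le|x-a_\nu|^{-1}$ before integrating. By Assumption \ref{ass}(1), those at distance at least $1$ produce a potential of at most $C\log2R$. The others produce a potential that is bounded in $L^2$ on unit balls. Their total contribution to \eqref{eq:low} is therefore at least $-\frac12\|\nabla_iu\|^2-C\chi\log(2R)\|u\|^2$.

Finally, $\|\nabla_iu\|^2\ge\frac12\|G\nabla_i\phi\|^2-\|\phi\nabla_iG\|^2$. Summing \eqref{eq:low} and using \eqref{eq:ims} and \eqref{eq:up} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:dens}
For $0<\eta<1$, $R\ge1$, $z\in\R^3$, $p\ge0$ and every state $\phi\in H^1$,
\begin{align}
\av{N_{B(z,R)}}_\phi&\le C_\eta R^{1+\eta}(1+\E(\phi)),\label{eq:morrey}\\
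\int_{B(z,1)}\varrho&\le C_p\av{\min_\nu|z-a_\nu|}^{-p}.\label{eq:decay}
\end{align}
In particular $N\le CM$, and $\int\av{x^\perp}^p\varrho\le C_p$ over every slab $\{y\le x^1\le y+1\}$.
\end{proposition}

\begin{proof}
Let $n\le N$ be the supremum of $R^{-1-\eta}\av{N_{B(z,R)}}$ over $z$, $R\ge1$ and the two states $\phi$ and $\psi$. Assume $n\ge1$, and pick a ball $B$ and a state that attain at least $n/2$. Apply Lemma \ref{lem:move} with $y_0=1+\int\omega\varrho$. A dyadic decomposition gives $\av{Y}\le C_\eta nR^{1+\eta}$. Since $\mathcal{P}=N_B^2$ and $\av{N_B^2/Y}\ge\av{N_B}^2/\av{Y}$,
\[
c_\eta nR^\eta\le C_\eta\big(\E(\phi)+(n/\eps)^{2/3}+\eps nR^\eta+\log2R\big).
\]
For small $\eps$ this gives $n\le C_\eta(1+\E(\phi))$, which is \eqref{eq:morrey}.

Now let $\phi=\psi$ and $B=B(z,R)$ with $22R<\min_\nu|z-a_\nu|$, so that $\chi=0$. Take $\eps=\eps_0/R$ and $y_0=CR^{3/2}$, as \eqref{eq:morrey} permits. By Lemma \ref{lem:mom}, $Y\le Cy_0$ outside an event of probability $e^{-2\sqrt R}$. Outside this event the inner bracket in Lemma \ref{lem:move} is at most $CR^{-1/3}$. On the event we use Cauchy--Schwarz. Thus
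\[
\av{N_{B(z,R)}}_\psi\le CR^{-1/3}\av{N_{B(z,2R)}}_\psi+Ce^{-\sqrt R/2}.
\]
Iterate this $k$ times, starting from $R=2^{-k}\min_\nu|z-a_\nu|/23$, and finish with \eqref{eq:morrey}. This gives the bound $C_kR^{3/2-k/3}$ when $R\ge1$. For $R<1$, \eqref{eq:decay} is contained in \eqref{eq:morrey}.
\end{proof}

\section{Ground State Approximability}\label{sec:main}
By translation it suffices to study cuts near the plane $x^1=0$. We surround this plane by a wide slab that carries many cuts. Everything depends on one large parameter $\ell$:
\[
\eta=10^{-3},\qquad t=\ell^{1+\eta},\qquad m=\lceil\ell^{201}\rceil,\qquad h=\frac{2\ell}{m+1},\qquad\Lambda=h^{-100}.
\]
The slab is $\Sigma=\{|x^1|\le\ell\}$, the cuts have spacing $h\approx2\ell^{-200}$, and $\Lambda$ is a frequency threshold. We aim at rank $e^{Ct}$ and error $e^{-ct}$. Throughout, $\ell$ exceeds a constant, and $o(1)$ refers to $\ell\to\infty$, uniformly under Assumption \ref{ass}.

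\subsection{Layers and Orbitals}
We use the local cosine construction of \cite{CM}. Let $y_j=-\ell+jh$. Fix a smooth function $\varphi$ on $[0,1/4]$ that equals $\pi/4$ near $0$ and vanishes near $1/4$. Define a unitary $\mathcal{U}$ on $L^2(\R)$ by
\[
(\mathcal{U}v)(y_j\pm u)=\cos\varphi(u/h)\,v(y_j\pm u)\pm\sin\varphi(u/h)\,v(y_j\mp u),\qquad0<u<h/4,\quad1\le j\le m,
\]
and $\mathcal{U}v=v$ outside these \emph{folds}. It maps $H^1(\R)$ onto the piecewise $H^1$ functions whose left limits at $y_1,\dots,y_m$ vanish. Let $I_0,\dots,I_m$ be the intervals into which $y_1,\dots,y_m$ divide $\R$, and let $P_j=\mathcal{U}^*1_{I_j}\mathcal{U}$ act in the variable $x^1$. These projections preserve $H^1$. Our sites are $\F(P_j\hh)$. A cut $P$ is \emph{compatible} if $P_0\le P\le1-P_m$. The cuts $1,\dots,m$ are compatible, and so are all transversal cuts of width $\kappa$ with $y=0$.

Differentiating the rotation and integrating by parts gives, for $v\in H^1$,
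\begin{equation}\label{eq:kin}
\|v'\|^2=\sum_{j=0}^m\|(\mathcal{U}v)'\|^2_{L^2(I_j)}+\sum_{j=1}^m\av{v,r_jv}.
\end{equation}
Here $r_j$ is a symmetric first order operator that couples the two halves of fold $j$. Its coefficients of order one and zero are $O(h^{-1})$ and $O(h^{-2})$.

On $(y_j,y_{j+1})$, $0\le j\le m$, take the Laplace eigenfunctions with a Neumann condition on the left and a Dirichlet condition on the right (Neumann for $j=m$), and apply $\mathcal{U}^*$. Do the same in both transversal directions, with $h=1$ and folds at all integers. Including spin, this gives an orthonormal basis of \emph{orbitals} $g_\iota$ of $L^2(\Sigma,\C^2)$. Each orbital has a layer $j$, a transversal cell $q\in\Z^2$ and a frequency. Orbitals with $1\le j\le m-1$ are called \emph{inner}.

Let $D_1$ and $D_\perp$ multiply each orbital by the modulus of its longitudinal and transversal frequency. Put
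\[
\lambda=h^{-1}+D_1+D_\perp+|q|.
\]
At most $CK^6$ orbitals have $\lambda_\iota\le K$. Let $T$ be the Neumann Laplacian on $\Sigma$. By \eqref{eq:kin}, its transversal analogue, (F1) and (F2), we have on $L^2(\Sigma,\C^2)$
\begin{equation}\label{eq:one}
\begin{gathered}
D_1^2\le C(T+h^{-2}),\qquad1\le D_\perp^2\le C(T+1),\qquad|x^\perp-p|^{-5/4}\le CD_\perp^{5/4}\quad(p\in\R^2),\\
\pm r_j\le Ch^{-1}(D_1+h^{-1})(P_{j-1}+P_j).
\end{gathered}
\end{equation}
Operators on $L^2(\Sigma,\C^2)$ are extended by zero to $\hh$.

Potentials do not commute with the $P_j$, so we flatten them. Let $x\mapsto\hat x$ change only $x^1$, map fold $j$ to $y_j$, be the identity outside $\Sigma$, and interpolate linearly in between. This map is $2$-Lipschitz and $|\hat x-x|\le h$. Put
\[
\hat f(x)=f(\hat x),\qquad A(f)=\dG(\hat f),\qquad\Ac(f)=A(f)-\av{A(f)}_\psi .
\]
Since $\hat f$ commutes with every $P_j$, the operator $A(f)$ is Laplace-like.

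We need several weights. Let $\omega=\av{\dist(\cdot,\Sigma)}^{-5/4}$ and let $N_\pm$ count the electrons with $\pm x^1>\ell$. Put
\begin{gather*}
Y=\ell+\dG(\omega),\qquad Y_\pm=\ell+|N_\pm-\av{N_\pm}_\psi|+\dG(\omega1_{\{\pm x^1>\ell\}}),\\
U=A(d^2),\quad d(x)=(|x^\perp|-|x^1|)_+,\qquad Z=\dG(|q|^2).
\end{gather*}
The operators $Y_\pm$ act on the two end sites. Since $N_\Sigma=N-N_--N_+$ and $\av{N_\Sigma}_\psi\le C\ell$,
\begin{equation}\label{eq:ends}
N_\Sigma\le Y\le C(Y_-+Y_+).
\end{equation}
Rounding $x^\perp$ to the nearest point of $\Z^2$ gives a function that commutes with $q$ and differs from it by a bounded amount. Hence, for all states and $p\ge1$,
\begin{equation}\label{eq:Z}
\av{Z^p}_\phi\le C^p\av{(U+\ell^2N_\Sigma)^p}_\phi .
\end{equation}
All short range errors will be measured by the Laplace-like operator
\[
\G=\ell^{-3/2}\big(N_\Sigma+h\,\dG(D_1)\big)+h^{1/5}\big(\dG(D_\perp^{3/2})+Y_-^{13}+Y_+^{13}\big)+h^3\dG(\lambda^{3/2}).
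\]
We apply Section \ref{sec:filter} on the intersection of $H^1$ with the form domain of $\G$. This is the form domain of a sum of non-negative single-site operators.

\begin{lemma}\label{lem:G}
For $2\le p\le2t$ we have $\|N_\Sigma\|_p\le C\ell$ and $\|Y_\pm\|_p+\|U\|_p\le Ct^2$. For every state $\phi\in H^1$,
\begin{equation}\label{eq:G}
\av{\G}_\phi\le C\ell^{-3/2}\av{N_\Sigma}_\phi+Ch^{1/5}\big(\E(\phi)+\av{Y_-^{13}+Y_+^{13}}_\phi\big)+Ch^3\av{Z}_\phi .
\end{equation}
In particular $\av{\G}_\psi=o(1)$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:dens} gives $\int\omega\varrho\le C\ell$ and $\av{U}_\psi\le C$. The bounds for $\dG(\omega)$ and $U$ follow from Lemma \ref{lem:mom}. So does the bound for $N_\Sigma$, using a cutoff with $|\nabla f|^2\le C\ell^{-2}f$. The number $N'$ of electrons in a slab of unit width satisfies $\|N'\|_p\le Cp^2$. For a Lipschitz step function $f$ we have $|N_\pm-\dG(f)|\le N'$ and $|\nabla\dG(f)|^2\le N'$. Thus $\|N_\pm-\av{N_\pm}_\psi\|_p\le Cp^2$.

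Apply Lemma \ref{lem:move} with $B=\Sigma$, $R=1$, $\eps=\eps_0$ and $y_0=C\ell$. The weight in that lemma is at most $C$ times the present $Y$, so
\[
\av{Y^{-1}\dG(T)}_\phi\le C\E(\phi)+C\av{Y}_\phi .
\]
Now $Y$ commutes with the second quantization of every operator on $L^2(\Sigma,\C^2)$. From $T^{3/4}\le T/y+y^3$, $y>0$, we get $\dG(T^{3/4})\le Y^{-1}\dG(T)+Y^4$. By \eqref{eq:one} and (F1),
\[
hD_1\le C(1+hT^{3/4}),\qquad D_\perp^{3/2}\le C(1+T^{3/4}),\qquad\lambda^{3/2}\le C(h^{-3/2}+T^{3/4}+|q|^2).
\]
Together with \eqref{eq:ends} this gives \eqref{eq:G}. Finally, $h^{1/5}t^{26}=o(1)$.
\end{proof}

\subsection{High Frequencies}
Let $X$ be the sum of a symmetric one-body operator with kernel $x_1$ and a symmetric two-body operator with kernel $x_2$. We say that $X$ has \emph{size} $b$ if
\[
\pm x_1\le b\lambda^{5/4},\qquad\pm x_2\le b(\lambda^{5/4}\otimes\omega+\omega\otimes\lambda^{5/4}).
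\]
Fix a set of orbitals, and let $\Pi_K$ be the projection on $\hh$ that removes those in the set with $\lambda_\iota>K$. Let $X^K$ be obtained by compressing the kernels with $\Pi_K$ and $\Pi_K\otimes\Pi_K$. Put $G=h^3(\dG(\lambda^{3/2})+Y^{13})$, so that $G\le C\G$.

\begin{lemma}\label{lem:trunc}
If $X$ has size $Ch^{-1}$ and $K\ge\Lambda$, then $\pm(X-X^K)\le CK^{-1/50}G$.
\end{lemma}

\begin{proof}
Let $B=\lambda^{5/4}\otimes\omega+\omega\otimes\lambda^{5/4}$, and let $B'\ge B$ be the same operator with exponent $11/8$. Both commute with $\Pi=\Pi_K\otimes\Pi_K$, and $B\le2K^{-1/8}B'$ on the range of $1-\Pi$. Hence
\[
|\av{v,(x_2-\Pi x_2\Pi)v}|\le2b\|B^{1/2}(1-\Pi)v\|\|B^{1/2}v\|\le3bK^{-1/16}\av{v,B'v}.
\]
The kernel $x_1$ is treated in the same way. Thus $\pm(X-X^K)\le CbK^{-1/16}Y\dG(\lambda^{11/8})$. Since $y\lambda^{11/8}\le\lambda^{3/2}+y^{12}$, the right side is at most $Ch^{-4}K^{-1/16}G$, and $h^{-4}\le K^{1/25}$.
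\end{proof}

Every vector can be written as $u=\sum_\bn u_\bn\otimes\bn$, where $\bn$ runs through the Slater determinants of inner orbitals and $u_\bn\in\F(P_0\hh)\otimes\F(P_m\hh)$. An estimate of Agmon type (see \cite{Agmon}) in frequency space shows that few determinants matter.

\begin{lemma}\label{lem:uv}
There is a set $\mathcal{D}$ of at most $e^{5t}$ determinants such that the projection $\Pi u=\sum_{\bn\in\mathcal{D}}u_\bn\otimes\bn$ satisfies $\|\psi-\Pi\psi\|\le Ce^{-t/200}$. For all compatible cuts $P,P'$ and all $u$,
\begin{equation}\label{eq:movecut}
\rank_{P'}(\Pi u)\le e^{5t}\rank_P(u).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{I}. For $x\in\Sigma$ and $p\in\R^3$, distinguishing $|x-p|\le1$ from $|x-p|>1$,
\[
\big||x-p|^{-1}-\av{p}^{-1}\big|\le C\omega(p)\big(\av{x}+|x^\perp-p^\perp|^{-5/4}\big).
\]
As an operator in $x$, the right side is at most $C\omega(p)\lambda^{5/4}$. We use this when $p$ is a nucleus or an electron outside $\Sigma$; note that $\sum_\nu Z_\nu\omega(a_\nu)\le C\ell$. The subtracted terms depend on the electrons in $\Sigma$ only through $N_\Sigma$. For two electrons in $\Sigma$ we use \eqref{eq:one} directly, and for the kinetic energy we use \eqref{eq:kin} in all three directions. It follows that $H$ is the sum of a form that commutes with all inner occupation numbers $n_\iota$ and an operator $X$ of size $Ch^{-1}$.

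\textbf{II}. Put
\[
\Xi=\sum_{\iota\text{ inner}}\lceil\log_2(\lambda_\iota/\Lambda)\rceil_+\,n_\iota,\qquad\Theta=2^{\min\{\Xi,t\}/100},\qquad\phi=\Theta\psi/\|\Theta\psi\|.
\]
The eigenvalue equation gives $\E(\phi)=\av{X}_\phi-\re\av{\Theta\phi,X\Theta^{-1}\phi}$. Truncate $X$ with respect to the inner orbitals. Then $X^\Lambda$ commutes with $\Xi$. For $K=2^k\Lambda$, the difference $X^{2K}-X^K$ changes $\Xi$ by at most $2(k+1)$. Decompose $\phi$ into eigenvectors of $\Xi$, which commutes with $G$. Lemma \ref{lem:trunc} gives
\[
\E(\phi)\le C\sum_{k\ge0}(k+1)2^{k/50}(2^k\Lambda)^{-1/16}h^{-4}\av{G}_\phi\le C\av{\G}_\phi,
\]
where we used the bound $Ch^{-4}K^{-1/16}G$ from its proof.

Each $O\in\{N_\Sigma,Y_\pm,Z\}$ commutes with $\Theta$, so $\av{O^t}_\phi\le2^t\av{O^t}_\psi$. By Lemma \ref{lem:G} and \eqref{eq:Z}, $\E(\phi)\le o(1)(1+\E(\phi))$. The gap now gives $\av{\Theta}_\psi\ge\frac12\|\Theta\psi\|$. On the other hand, the probability of $\Xi>0$ in $\psi$ is at most $\Lambda^{-3/2}h^{-3}\av{\G}_\psi=o(1)$. So $\av{\Theta}_\psi\le1+o(1)\|\Theta\psi\|$, and $\|\Theta\psi\|\le3$.

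\textbf{III}. Let $\mathcal{D}$ consist of the determinants with $\Xi\le t$ and at most $n=C\ell$ electrons. For large $C$, step II and $\|N_\Sigma\|_t\le C\ell$ give the error bound. Each member of $\mathcal{D}$ satisfies $\prod_{\iota\in\bn}\lambda_\iota\le\Lambda^n2^t$. Since $n\log\Lambda=o(t)$ and $7\log2<5$,
\[
4^n\#\mathcal{D}\le4^n(\Lambda^n2^t)^7\prod_\iota(1+\lambda_\iota^{-7})\le e^{5t}.
\]
A determinant of at most $n$ orbitals has rank at most $2^n$ for every cut. Hence $\rank u_\bn\le2^n\rank_Pu$ and $\rank_{P'}(u_\bn\otimes\bn)\le2^n\rank u_\bn$. This gives \eqref{eq:movecut}.
\end{proof}

\subsection{Decomposition of the Hamiltonian}
As in \cite{FdL}, we write the Coulomb kernel as an integral of products. Let $f\ge0$ be smooth, radial and supported in the unit ball. Put $f_{R,z}=f((\cdot-z)/R)$ and $\mathrm{d}\mu=R^{-5}\dd z\dd R$. By scaling we can normalize $f$ so that
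\[
|x-y|^{-1}=\int_{R>0}f_{R,z}(x)f_{R,z}(y)\dd\mu .
\]
Let $\mathcal{S}$ be the set of $(R,z)$ with $R\ge h$ for which $B(z,R)$ meets $\Sigma$. For these, $A(f_{R,z})$ acts on $k+1$ consecutive sites with
\begin{equation}\label{eq:range}
k\le m\min\{CR/\ell,1\}.
\end{equation}

\begin{lemma}\label{lem:dec}
We have
\[
H=H_0+X_1+X_2+\frac12\int_{\mathcal{S}}A(f_{R,z})^2\dd\mu,
\]
where $H_0$ is Laplace-like and $\pm X_2\le C\G$. For every $\tau$ and every state $\phi$ in the form domain,
\[
\delta_\beta(X_1)\le C\av{\G}_\phi\quad\text{if }m|\beta|\le1,\qquad\delta_\beta(X_2)\le C\av{\G}_\phi\quad\text{if }m|\beta|\le10^{-6}.
\]
\end{lemma}

\begin{proof}
\textbf{I}. Let $w_h(x-y)$ be the part of the Coulomb kernel with $R\ge h$. It equals $|x-y|^{-1}$ for $|x-y|\ge2h$. Put $X_1=\sum_j\dG(r_j)$ and
\[
X_2=\dG(\hat V-V)+\sum_{\substack{i<j\\x_i\in\Sigma\text{ or }x_j\in\Sigma}}\big(|x_i-x_j|^{-1}-w_h(\hat x_i-\hat x_j)\big).
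\]
Then $H_0$ consists of the block diagonal kinetic energy, $-A(V)$, a multiple of $N$, the squares whose ball misses $\Sigma$, and interactions of range $2h$ outside $\Sigma$. All of these are Laplace-like.

We use $|1/a-1/a'|\le|a-a'|^{1/4}\min\{a,a'\}^{-5/4}$ for $a,a'>0$. For $x\in\Sigma$ and an electron or nucleus at $p$, the corresponding kernel in $X_2$ is bounded by $Ch^{1/4}\omega(p)(1+|x^\perp-p^\perp|^{-5/4})$ times the charge. By \eqref{eq:one} and \eqref{eq:ends}, $X_2$ has size $C$ and
\begin{equation}\label{eq:X2}
\pm X_2\le Ch^{1/4}Y\dG(D_\perp^{5/4})\le Ch^{1/4}\big(\dG(D_\perp^{3/2})+Y^7\big)\le Ch^{1/20}\G .
\end{equation}
Each $\dG(r_j)$ has size $Ch^{-1}$ and acts on two sites.

\textbf{II}. Let $X$ be $X_2$ or $\dG(r_j)$, and truncate with respect to all orbitals. Then $X^K$ is a sum of at most $CK^{24}$ monomials in the operators $c(g_\iota)$ and $c^*(g_\iota)$. Each coefficient is either a number of modulus at most $Ch^{-1}K^{5/4}$, or an operator $\dG(v)$ on an end site, where $v$ is a function supported outside $\Sigma$ with $|v|\le CK^{5/4}\omega$. Put $g=\av{\G}_\phi$ and note that $1\le\|Y_\pm\phi\|\le h^{-1/5}g$. For $K\ge\Lambda$ we thus have an expansion as in Lemma \ref{lem:cost}(c) with $\sum_\nu\|B_\nu\phi\|\le CK^{26}g$. We apply that lemma to each term of
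\[
X=X^\Lambda+\sum_{K=\Lambda,2\Lambda,4\Lambda,\dots}(X^{2K}-X^K),
\]
with $Q=\Lambda^{27}$ and $Q=K^{27}$, respectively. If $k|\beta|\le10^{-6}$, then $Q^{2k|\beta|}\log^2Q\le CK^{1/10000}$.

For $X_2$ take $k=m$. By Lemma \ref{lem:trunc} the differences contribute at most $Cg$. By \eqref{eq:X2}, $\pm X_2^\Lambda\le Ch^{1/20}\G$, so the first term contributes at most $Ch^{1/20-1/100}g$.

For $\dG(r_j)$ take $k=1$. The differences contribute at most $Cm^{-2}g$. For the first term we use the last bound in \eqref{eq:one}, which survives the truncation, and add $g$ to its expectation. Here $Q^{2|\beta|}\le C$. Summing over $j$ and using $mh\ge\ell$,
\[
\delta_\beta(X_1)\le Cg+C\,\frac{\log^2\ell}{m^2}\Big(mg+h^{-2}\av{N_\Sigma+h\,\dG(D_1)}_\phi\Big)\le Cg.\qedhere
\]
\end{proof}

\subsection{Rank Bounds at Fixed Accuracy}
At a fixed accuracy we are free to modify $H$ by terms of small expectation. We then bootstrap an overlap with a product state, in the spirit of \cite{AKLV}.

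\begin{lemma}\label{lem:fixed}
There is a vector $u_0$ with $\|\psi-u_0\|\le1/10$ whose rank for the cut $1_{\{x^1<0\}}$ is at most $C$.
\end{lemma}

\begin{proof}
\textbf{I}. Let $\beta=1/m$. Let $\chi_1,\dots,\chi_{21}$ be the piecewise linear partition of unity in $x^1$ with nodes at the multiples of $\ell/10$ in $[-\ell,\ell]$, constant outside this interval. With integrals over $\mathcal{S}$, define
\begin{align*}
H'=H-X_2+C_1\G&+\int_{R\le c_1\ell}C_2(R/\ell)^2\Ac(f_{R,z})^2\dd\mu\\
&+\int_{R>c_1\ell}\Big(21\sum_\nu\Ac(\chi_\nu f_{R,z})^2-\frac12\Ac(f_{R,z})^2\Big)\dd\mu .
\end{align*}
For large $C_1,C_2$ and small $c_1$ we claim that, for all states in the form domain,
\begin{equation}\label{eq:pen}
\av{H'}_\phi-\delta_\beta(H')\ge\av{H}_\phi .
\end{equation}
Indeed, $C_1\G$ pays for $X_2$ and for $\delta_\beta(X_1)$. For $R\le c_1\ell$, Lemma \ref{lem:cost}(b) and \eqref{eq:range} bound the cost of the square by
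\[
\big(\tfrac12+C_2c_1^2\big)\,C(R/\ell)^2\av{\Ac(f_{R,z})^2}_\phi,
\]
which the added term covers. For $R>c_1\ell$ the original square cancels, up to a Laplace-like term. Each new square has $k\le m/5$ and costs at most half of its expectation. The other halves together dominate $\frac12\Ac(f_{R,z})^2$.

\textbf{II}. We estimate $\av{H'-H}_\psi$. Integrate over those $z$ for which $(R,z)\in\mathcal{S}$. By \eqref{eq:poinc} and Proposition \ref{prop:dens},
\[
\int\av{\Ac(f_{R,z})^2}_\psi\dd z\le CR\ell\quad(1\le R\le c_1\ell),\qquad
\int\av{\Ac(\chi_\nu f_{R,z})^2}_\psi\dd z\le CR^3/\ell\quad(R>c_1\ell).
\]
For $R\le1$ the first integral is at most $CR^3\ell$, because the number of electrons in a unit slab has a bounded second moment. With Lemma \ref{lem:G} we get $\av{H'}_\psi\le E+o(1)$.

The form $H'$ is closed and $H'\ge H$. By the min-max principle it has a ground state $\psi'$, with energy $E'\le E+o(1)$. Whenever $\psi'=\Nn\phi_\beta$, we have $F_{H'}(\beta)=E'$, and \eqref{eq:pen} gives $\E(\phi)=o(1)$, whatever $\tau$ is. Let $\eps=1/40$. We fix $\ell$, depending only on $\kappa$ and $\gamma$, so large that $\psi'$, $\phi$ and $\Pi\psi$ are within $\eps$ of $\psi$, up to phases.

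\textbf{III}. Let $\sigma>0$ be the largest singular value of all $\psi'_\bn$, $\bn\in\mathcal{D}$. It equals $|\av{\xi,\psi'}|$ for a product state $\xi$. Choose $e^\tau=1/(\eps\sigma)$. Lemma \ref{lem:opt}(a) gives $\psi'=\Nn\phi_\beta$ with $\Nn\ge1/\eps$. We have
\[
\Nn\phi=\psi'+\sum_{j=1}^m(W_j^\beta-1)\,W_{j-1}^\beta\cdots W_1^\beta\psi' ,
\]
and $\|W_{j-1}^\beta\cdots W_1^\beta\psi'\|\le\Nn$ because all $W_i\ge1$. At most $e^\tau/\eps$ eigenvalues of $W_j$ exceed $1+\eps$. On the remaining spectral subspace, $W_j^\beta-1\le\eps/m$. So $\phi$ is within $2\eps$ of a sum $\sum_ju^{(j)}$, where $u^{(j)}$ has rank at most $e^\tau/\eps$ for cut $j$.

Put $u_0=\Pi\sum_ju^{(j)}$. Up to phases, it is within $4\eps$ of $\psi$ and within $5\eps$ of $\psi'$. Each of its coefficients $(u_0)_\bn$ has rank at most $me^\tau/\eps$. By Cauchy--Schwarz for the singular values,
\[
\frac12\le|\av{u_0,\psi'}|\le\sigma\,(e^{5t}me^\tau/\eps)^{1/2}\|u_0\|\le\frac2\eps\,(e^{5t}m\sigma)^{1/2}.
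\]
Since $\ell$ is fixed, $\sigma\ge c$ and $e^\tau\le C$. Now \eqref{eq:movecut} bounds the rank of $u_0$.
\end{proof}

\subsection{Rank Bounds at High Accuracy}
We let $\ell$ grow again and work with $H$ itself. Put
\[
\tau=8t,\qquad\beta_0=10^{-6}/m,\qquad p=\log t,\qquad\theta=\ell^{-1/2-\eta}.
\]
Let $\V$ be the space of real functions $v$ on $\R^3$ with $v(0)=0$ and finite norm
\[
\|v\|_\V=\Big(\sum_{1\le|\mathbf{k}|\le2}\int\big|\av{x/\ell}\,\partial^{\mathbf{k}}v\big|^p\dd x\Big)^{1/p}.
\]
It is isometric to a closed subspace of an $L^p$ space. Sobolev embedding on unit cubes gives $|\nabla v(x)|\le C\|v\|_\V\av{x/\ell}^{-1}$, uniformly in $p\ge4$. Hence $v$ grows at most logarithmically, and
\[
\psi^v=e^{\Ac(v)}\psi
\]
lies in our form domain. By \eqref{eq:morrey}, for $\|v\|_\V\le2\theta$ and every state $\phi\in H^1$,
\begin{equation}\label{eq:tilt}
\av{|\nabla A(v)|^2}_\phi\le C\theta^2\av{\dG(\av{x/\ell}^{-2})}_\phi\le C\ell^{-\eta}(1+\E(\phi)).
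\end{equation}

\begin{lemma}\label{lem:tilt}
If $\|v\|_\V\le2\theta$, then $1\le\|\psi^v\|\le C$.
\end{lemma}

\begin{proof}
Let $F=\Ac(v)$. The lower bound is Jensen's inequality. For $0<a\le1$ let $\phi$ be the normalization of $e^{aF}\psi$. By \eqref{eq:poinc}, $\E(\phi)=a^2\av{|\nabla F|^2}_\phi$, so \eqref{eq:tilt} gives $\E(\phi)\le\gamma a^2/2$. The gap yields
\[
\av{e^{2aF}}_\psi\le(1-a^2/2)^{-1}\av{e^{aF}}_\psi^2 .
\]
Iterating with $a=2^{-k}$ and using $\av{F}_\psi=0$, we get $\av{e^{2F}}_\psi\le\prod_{k\ge0}(1-4^{-k}/2)^{-2^k}<\infty$.
\end{proof}

The next proposition is the core of the proof.

\begin{proposition}\label{prop:core}
We have $\|\psi\|_{\beta_0}\le Ce^{-10^{-6}t}$.
\end{proposition}

\begin{proof}
\textbf{I}. We maximize
\[
J(\beta,v)=\log\|\psi^v\|_\beta+m\beta t-t\theta^{-2}\|v\|_\V^2
\]
over $0\le\beta\le\beta_0$ and $\|v\|_\V\le2\theta$. The ball is weakly compact. Weak convergence in it implies locally uniform convergence of $v$, and then convergence of $\psi^v$ by dominated convergence. So a maximizer $(\beta,v)$ exists. Since $J(0,0)=0$, Lemma \ref{lem:tilt} gives $\|v\|_\V\le\theta$. If $\beta=0$, then $J(\beta_0,0)\le J(0,v)\le C$, which is the claim. We assume $\beta>0$ and derive a contradiction.

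By Lemma \ref{lem:opt}, $\psi^v=\Nn\phi_{-\beta}$ for a state $\phi$, and $\Nn=\|\psi^v\|_\beta\ge e^{-t}$. Let $f\in C_c^\infty(\R^3)$ be real; additive constants play no role. Lemma \ref{lem:opt}(b) and maximality give, for $0\le\beta'\le\beta_0$ and small real $a$,
\begin{equation}\label{eq:max}
\log|\av{\phi_{\beta'},e^{a\Ac(f)}\phi_{-\beta}}|+m(\beta'-\beta)t\le t\theta^{-2}\big(\|v+af\|_\V^2-\|v\|_\V^2\big).
\end{equation}
Take $a=0$ and differentiate from the left at $\beta'=\beta$. Removing conjugations as in \eqref{eq:var}, we find
\begin{equation}\label{eq:contra}
\sum_{j=1}^m\tr[\rho_j\log W_j]\le mt .
\end{equation}
Now take $\beta'=\beta$. By Lemma \ref{lem:cost}(a), the left side of \eqref{eq:max} equals
\[
a\av{\Ac(f)}_\phi+\frac{a^2}2\big(\re F_{\Ac(f)^2}(-\beta)-\av{\Ac(f)}_\phi^2\big)+O(a^3).
\]
By Lemma \ref{lem:cost}(b) the bracket is at least $\frac12\Var_\phi A(f)$. We compare first order terms, and then add the inequalities for $\pm a$ and use (F3). This gives
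\begin{equation}\label{eq:conc}
|\av{\Ac(f)}_\phi|\le\frac{2t}\theta\|f\|_\V=2\ell^{3/2+2\eta}\|f\|_\V,\qquad
\Var_\phi A(f)\le\frac{4pt}{\theta^2}\|f\|_\V^2\le\ell^{2+4\eta}\|f\|_\V^2 .
\end{equation}

\textbf{II}. We bound the weights in $\phi$. Write $U=\sum_jU_j$ with commuting single-site terms $U_j\ge0$. Each $O\in\{Y_\pm,U_j\}$ commutes with $A(v)$. By \eqref{eq:dom} and Lemmas \ref{lem:G} and \ref{lem:tilt},
\[
\av{O^t}_\phi\le e^{Ct}\av{\psi^v,O^t\psi^v}=e^{Ct}\av{O^t\psi,\psi^{2v}}\le(Ct^2)^t .
\]
Let $L=\ell^{1+2\eta}$ and $\Omega=\{\hat d\ge L\}$. The single-site terms of $N_\Omega$ are integer valued and bounded by $L^{-2}U_j$, with which they commute. Their second moments are therefore at most $(Ct^2/L^2)^t\le e^{-t}$. Hence
\begin{equation}\label{eq:far}
\av{N_\Omega^2}_\phi\le(m+1)^2e^{-t}\le1 .
\end{equation}
Since $\Sigma\subset\Omega\cup B(0,3L)$, \eqref{eq:morrey} gives $\av{N_\Sigma}_\phi\le C\ell^{1+4\eta}(1+\E(\phi))$. Also $\av{U}_\phi\le Cmt^2$. By \eqref{eq:G} and \eqref{eq:Z},
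\begin{equation}\label{eq:Gphi}
\av{\G}_\phi\le o(1)(1+\E(\phi)).
\end{equation}

\textbf{III}. We bound the cost of the squares in Lemma \ref{lem:dec}. Let $S(R)$ be the supremum, over all translates of the lattice $R\Z^3$, of $\sum_z\Var_\phi A(f_{R,z})$, where $z$ runs through the lattice points with $(R,z)\in\mathcal{S}$. By Lemma \ref{lem:cost}(b) and \eqref{eq:range}, the cost is at most
\begin{equation}\label{eq:sq}
C\int_h^\infty\frac{S(R)}{\max\{R,\ell\}^2}\dd R .
\end{equation}
The balls $B(z,R)$ of one lattice have bounded overlap. If $|z^\perp|\ge3(R+L)$, then $\hat f_{R,z}$ is supported in $\Omega$. By \eqref{eq:far}, these $z$ contribute at most $C$ to $S(R)$. The remaining balls lie within $C(R+L)$ of the origin.

For $R\ge\ell^{1/8}$, add up the remaining $f_{R,z}$ with independent random signs. The $\V$-norm of this sum is at most $C(R+L)^{1+3/p}/(\ell R)$, and $(R+L)^{6/p}\le CR^\eta$. Averaging the variance bound \eqref{eq:conc} over the signs gives
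\[
S(R)\le C\ell^{4\eta}R^\eta(1+L^2/R^2).
\]

For $R\le\ell^{1/8}$, choose $C\ell^{1/4}$ smooth bump functions $\chi_\nu\ge0$, of length $\ell^{3/4}$ in $x^1$ and radius $CL$ in $x^\perp$, such that each remaining ball lies in a set $\{\chi_\nu=1\}$. Then $\|\chi_\nu\|_\V\le C\ell^{2\eta-3/4}$ and $\av{A(\chi_\nu)}_\psi\le C\ell^{3/4}$. Both bounds in \eqref{eq:conc} together give
\[
S(R)\le C+C\sum_\nu\av{A(\chi_\nu)^2}_\phi\le C\ell^{7/4+8\eta}.
\]
Inserting the two estimates shows that \eqref{eq:sq} is at most $C\ell^{-1/8+9\eta}=o(1)$.

\textbf{IV}. Write $A=A(v)$. The eigenvalue equation for $\psi$ says that, for $u\in H^1$,
\[
\av{u,(H-E)\psi^v}=\av{u,|\nabla A|^2\psi^v}+\av{\nabla u,\psi^v\nabla A}-\av{u\nabla A,\nabla\psi^v}.
\]
On each fold, $\hat v$ does not depend on $x^1$. Therefore the form on the right is Laplace-like. Its last two terms together are skew-symmetric. We take $u=\phi_\beta$ and apply Lemma \ref{lem:cost}(a), which gives
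\[
\re F_H(-\beta)-E=\av{|\nabla A|^2}_\phi .
\]
By \eqref{eq:tilt}, Lemma \ref{lem:dec}, \eqref{eq:Gphi} and step III,
\[
\E(\phi)\le\av{|\nabla A|^2}_\phi+\delta_\beta(H)\le o(1)(1+\E(\phi)).
\]
So $\phi$ is within $1/10$ of $\psi$, up to a phase.

With $u_0$ from Lemma \ref{lem:fixed}, $\phi$ is then within $3/10$ of $\Pi u_0$, up to a phase. By \eqref{eq:movecut} this vector has rank at most $e^{6t}$ for every cut $j$. Let $Q_j$ project onto the $\lfloor e^{6t}\rfloor$ leading eigenvectors of $\rho_j$, so that $\tr[\rho_jQ_j]\ge9/10$. Apply \eqref{eq:kkt} to $W'=1+e^{2t}Q_j$. Since $\log x\le x-1$,
\[
\tr[\rho_j\log W_j]\ge\tr[\rho_j\log W']\ge\tfrac95t
\]
for all $j$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Area Law and Polynomial Ranks}

\begin{theorem}[R\'enyi Area Law]\label{thm:area}
Let $s=10^{-8}$. Under Assumption \ref{ass} there is a constant $C$, depending only on $\kappa$ and $\gamma$, with the following property. For every transversal cut of width $\kappa$, the singular values of the ground state satisfy
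\[
\Big(\sum_{k>r}\sigma_k^2\Big)^{1/2}\le Cr^{-s}\qquad\text{for all }r\ge1 .
\]
Consequently $S^\alpha\le C$ for all $\alpha\ge1/(1+s)$, including the von Neumann entropy.
\end{theorem}

\begin{proof}
We may assume that the cut $P$ has $y=0$, so that it is compatible. By Proposition \ref{prop:core} there is an admissible tuple with
\[
\psi=W_1^{\beta_0}\cdots W_m^{\beta_0}u,\qquad\|u\|\le Ce^{-10^{-6}t}.
\]
Split $W_j^{\beta_0}=S_j+L_j$, where $L_j$ belongs to the eigenvalues of $W_j$ above $2$. Then $\|S_j\|\le2^{\beta_0}$, and $L_j$ has rank at most $e^\tau$ on the sites left of cut $j$. We have
\[
\psi=S_1\cdots S_mu+\sum_{j=1}^mS_1\cdots S_{j-1}L_j\,W_{j+1}^{\beta_0}\cdots W_m^{\beta_0}u .
\]
The first term has norm at most $2\|u\|$. The $j$-th summand has rank at most $e^{8t}$ for cut $j$. Apply $\Pi$ to the sum. By Lemma \ref{lem:uv} we obtain a vector within $Ce^{-10^{-6}t}$ of $\psi$ whose rank for $P$ is at most $me^{13t}\le e^{14t}$.

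This holds for every $t$ above a constant, and $10^{-6}/14>s$. The first claim follows. It implies $\sigma_k^2\le Ck^{-1-2s}$, so $\sum_k\sigma_k^{2/(1+s)}\le C$.
\end{proof}

Orthonormal orbitals $e_1,\dots,e_d\in\hh$ are \emph{ordered along the chain} if there are $z_1\le\dots\le z_d$ such that $e_k$ is supported in $\{|x^1-z_k|\le\kappa\}$. Occupation numbers identify the Fock space over their span with $(\C^2)^{\otimes d}$. This is the tensor format used in quantum chemistry.

\begin{theorem}[Approximability]\label{thm:tt}
Let Assumption \ref{ass} hold and $0<\eps<1$. There are a constant $C$, depending only on $\kappa$ and $\gamma$, and an absolute constant $C_0$ such that the following holds.
\begin{enumerate}
\item[(a)] For any $d$ orbitals ordered along the chain, the orthogonal projection $\psi_d$ of $\psi$ onto their Fock space is within $\eps$ of an $N$-electron TT with ranks at most $C(\sqrt d/\eps)^{1/s}$.
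\item[(b)] There are local cosine orbitals ordered along the chain, and a state $u$ that is a TT over them with at most $C(M/\eps)^{C_0}$ parameters, such that
\[
\|u-\psi\|_{H^1}\le\eps,\qquad E\le\av{H}_u\le E+\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $1\le k<d$ let $P$ project onto the span of $e_1,\dots,e_k$ and all functions supported in $\{x^1<z_k-\kappa\}$. This is a transversal cut of width $\kappa$, and $Pe_i=0$ for $i>k$. The projection $\psi\mapsto\psi_d$ is a tensor product across $P$. So the bound of Theorem \ref{thm:area} holds for the $k$-th TT cut of $\psi_d$, and (F5) applies. The singular vectors can be chosen with definite particle numbers, so the truncation has $N$ electrons.

(b) Use the local cosine basis with $h=1$ in all three directions, and let $D$ multiply each orbital by the modulus of its frequency. By \eqref{eq:kin}, $D^2$ and $1-\Delta$ are equivalent forms that differ by a first order operator. Since $N\le CM$, Hardy's inequality bounds the potential energy applied to a function $w$ by $CM^2\|\nabla w\|$ in norm. Together with $E\le0$ this gives
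\[
|E|+\|\Delta\psi\|\le CM^4,\qquad\|\dG(D^2)\psi\|\le CM^5,\qquad\E(w)\le CM^4\|w\|_{H^1}^2 .
\]
Keep the orbitals of frequency at most $K$ whose cell is within distance $K$ of a nucleus, and order them by their cells. There are $d\le CMK^6$ of them. The expected number of electrons in the other orbitals bounds $\|\psi-\psi_d\|^2$. By \eqref{eq:decay} it is at most $CM^5/K^2$. The projection commutes with $\dG(D^2)$, so
\[
\|\psi-\psi_d\|_{H^1}^2\le C\av{\psi-\psi_d,\dG(D^2)\psi}\le CM^8/K .
\]
For $N$-electron functions over the retained orbitals, $\|w\|_{H^1}^2\le CMK^2\|w\|^2$. Apply (a) with accuracy $K^{-2}$ and normalize the result to a state $u$. For $K\ge CM^3$ we get $\|u-\psi\|_{H^1}^2\le CM^8/K$, and hence $\E(u)=\E(u-\psi)\le CM^{12}/K$. We choose $K=CM^{12}/\eps^2$. A TT of ranks $r$ has at most $2dr^2$ parameters, which gives the claim.
\end{proof}

\section{Summary}\label{sec:sum}
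We have shown that simple, uniformly gapped ground states of chain molecules are approximable in the sense of \cite{Ali}, with the tensor structure taken in Fock space. We close with a review of the proof and of what it leaves open.

\subsection*{Key Ingredients}
A filter with a negative exponent suppresses the leading singular vectors and exposes the tail. If the tail were heavy, the optimally filtered state could not be close to $\psi$, by \eqref{eq:contra}. The work lies in showing that its energy is nevertheless below the gap.

Spreading the filter over many cuts makes the kinetic energy and the Coulomb singularities cheap. The rest of the interaction is an integral of squared charges, and Lemma \ref{lem:cost}(b) reduces its cost to their variances. In a component of weight $e^{-t}$, the gap alone allows charge displacements proportional to $t$, which is too much. After optimizing over $v$ the mean may still move that far, but by \eqref{eq:conc} the fluctuation around it is only proportional to $\sqrt{t\log t}$. The mean costs nothing, because it enters through Laplace-like terms.

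\subsection*{Assumptions on the Hamiltonian}
The ranks are polynomial for families of molecules with common constants $\kappa$ and $\gamma$. A uniform gap is what one expects of closed-shell insulators, but we do not prove it for any chain with fixed bond lengths. Degenerate ground states and metallic chains are not covered. All information about the electron density was derived from Assumption \ref{ass}.

\subsection*{The Exponent}
We made no attempt to optimize $s$, and the constants are far too large for practical error estimates. Since $s$ is independent of the gap, it is natural to ask whether the best uniform exponent is determined by the local regularity of $\psi$ alone.

\subsection*{Algorithms and Other Formats}
Theorem \ref{thm:tt}(b) shows that minimizing the energy over TTs of polynomial size determines $E$ up to $\eps$. It does not show that this minimization can be carried out in polynomial time. For sheets and crystals the TT format is not the appropriate one, and our argument uses the chain geometry throughout.

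\end{document}
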